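# A Sharp Logarithmic Estimate in State and Cost for Infinite Horizon Differential Games with Continuous and Impulse Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity of the discounted zero-sum games of El Asri and Lalioui. Both players have continuous and impulse controls, the data are Lipschitz in the state, the drift and running gain are bounded, and the impulse costs are bounded away from zero. Add a fee to the minimizer's impulse cost and subtract it from the maximizer's. We prove that moving the initial state by $r$ is compensated, up to a Hölder error, by changing the fee by $O(1/\log(1/r))$. We then show that there is no further constraint. Every bounded function that is non-decreasing in the fee and obeys this estimate is, away from its jumps in the fee, a section of the value of a game with five more state variables. The estimate gives the modulus $1/\log(1/r)$ at each state for almost every fee. In dimension at least six, this modulus and its constant are optimal. The construction also disproves the uniform continuity previously stated for these games.

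**Keywords:** Deterministic differential game, Infinite horizon, Continuous and impulse control, Modulus of continuity, Inverse problem, Isaacs' condition.

**AMS Classifications (2020):** 49N25, 49N45, 49N60, 49N70, 91A23.

## 1 Introduction

We consider the regularity of the value functions in deterministic zero-sum differential games where each player can both steer the state and make it jump. For continuous controls alone, the theory rests on Elliott and Kalton [7] and Evans and Souganidis [8], and discounted values are Hölder continuous (see Bardi and Capuzzo-Dolcetta [2]). Yong [13] gave impulses to one player. Cosso [4] gave them to both, in a stochastic finite horizon game (see also El Asri and Mazid [6]). In [4] the jumps are translations, their costs do not depend on the state, and the values are Lipschitz in the state.

In this paper we work with the model of El Asri and Lalioui [5], which allows nonlinear jumps and state-dependent costs. The state follows

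$$
\begin{cases}
y_x(0^-)=x\in\mathbb R^n,\\
\dot y_x(t)=b\big(y_x(t);\theta_1(t),\theta_2(t)\big)&\text{between impulses},\\
y_x(\tau_m^+)=y_x(\tau_m^-)+g_\xi\big(y_x(\tau_m^-),\xi_m\big)&\text{if }\tau_m\notin\{\rho_k\}_k,\\
y_x(\rho_k^+)=y_x(\rho_k^-)+g_\eta\big(y_x(\rho_k^-),\eta_k\big).
\end{cases}\tag{S}
$$

The maximizer, *player-$\xi$*, chooses $\mathbf u=(\theta_1,(\tau_m,\xi_m)_m)$. The minimizer, *player-$\eta$*, chooses $\mathbf v=(\theta_2,(\rho_k,\eta_k)_k)$. We let their impulse costs $c$ and $\chi$ vary through a real parameter $s$, called the *fee*:

$$
\begin{aligned}
J_s(x;\mathbf u,\mathbf v)={}&\int_0^\infty f\big(y_x(t);\theta_1(t),\theta_2(t)\big)e^{-\lambda t}dt
-\sum_{m:\,\tau_m\notin\{\rho_k\}_k}\big(c(y_x(\tau_m^-),\xi_m)-s\big)e^{-\lambda\tau_m}\\
&+\sum_k\big(\chi(y_x(\rho_k^-),\eta_k)+s\big)e^{-\lambda\rho_k}.
\end{aligned}\tag{J}
$$

Theorem 2 of [5] states that the lower and upper values are uniformly continuous in $x$. Its proof uses a trajectory estimate whose constant depends on the number of impulses. This number is not controlled, because the payments of the two players can cancel. The statement is in fact false, and it can fail for a whole interval of fees (Example 1). Our aim is to find exactly what regularity remains.

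Let $K$ bound the oscillation of $f/\lambda$, and let $L\ge1$ be a Lipschitz constant of the jump maps. Under the assumptions of Section 2.2, we prove that either value function satisfies, for each $L'>L$ and some $M,\gamma>0$,

$$
V_s(x)-V_{s'}(y)\le\Big(K-(s'-s)\log_{L'}\frac1{\|x-y\|}\Big)^++M\|x-y\|^\gamma
\qquad(s<s',\ 0<\|x-y\|<1).
$$

Our main result is the converse. Any bounded function that is non-decreasing in $s$ and satisfies such an inequality is, away from its jumps in $s$, a section of the value of a game with five more state variables. That game satisfies Isaacs' condition. On short intervals of fees, the constants in the two directions agree up to an arbitrarily small loss.

Three bounds follow, each optimal when $n\ge6$ and $L>1$:

1. At each $x$ and for almost every $s$, the modulus of continuity is at most $(K\log L\,\partial_sV_s(x)+o(1))/\log(1/r)$.
2. After integration in $s$, it is at most $(K^2\log L+o(1))/\log(1/r)$.
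3. For almost every $s$, the discontinuity set has $\sigma$-finite Hausdorff measure for the gauge $r^n\log(1/r)$.

In particular, there is a game whose value exists and is continuous on an open set, but is Hölder at no point of that set, for every fee in an interval.

The closest positive result is due to Perninge [11]. He obtains a continuous value for finite horizon stochastic games with state-dependent jumps and costs, under commutativity and no-free-loop conditions. We impose neither condition. Averboukh [1] characterized the value functions of games with terminal payoff and no impulses. We know of no earlier characterization, or sharp modulus, for games with nonlinear impulses on both sides.

Several of our tools are borrowed. Truncating the number of impulses is used in [11]. An expanding flow is the classical source of Hölder singularities in discounted problems [2]. Differentiating a monotone family at almost every parameter is the idea of Struwe's monotonicity trick [12]. Letting one player claim a value which the other may contest is a familiar device, used for instance by Martin [10]. We use no result of [5].

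The paper is arranged as follows. Section 2 states the game and proves the estimate. Section 3 constructs the games which give the converse. Section 4 derives the three bounds and proves their optimality.

## 2 Statement of the Game and the Logarithmic Estimate

### 2.1 Zero-Sum Continuous and Impulse Controls Game with a Fee

The continuous controls $\theta_1,\theta_2$ are measurable, with values in compact sets $A,B$ of a Euclidean space. The impulse actions are non-zero elements of two convex cones. Each player's impulse times lie in $[0,\infty)$ and are either finite in number or tend to infinity.

An impulse is *executed* unless it is an impulse of player-$\xi$ made at the same time as one of player-$\eta$. Trajectories are taken right-continuous.

We make two conventions explicit.

* Each player's impulse times are strictly increasing, since (S) prescribes only one jump at each instant.
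* If both series in (J) diverge, $J_s$ may be given any value in $[-\infty,\infty]$. Every play evaluated in our proofs has at least one convergent series, so the results hold for any such choice.

**Definition 1 (Strategies and Values).** A strategy maps the opponent's controls to the player's own controls. It is *non-anticipative* if, for every $t>0$, controls that agree on $[0,t]$ have images that agree on $[0,t]$. Let $\mathcal A$ and $\mathcal B$ be the sets of such strategies for player-$\xi$ and player-$\eta$. The lower and upper values are

$$
V_s^-(x)=\inf_{\beta\in\mathcal B}\sup_{\mathbf u}J_s(x;\mathbf u,\beta(\mathbf u)),\qquad
V_s^+(x)=\sup_{\alpha\in\mathcal A}\inf_{\mathbf v}J_s(x;\alpha(\mathbf v),\mathbf v).
$$

### 2.2 Assumptions

We fix $\lambda>0$ and write **(H)** for the following assumptions. All Lipschitz constants are uniform in the controls and actions.

* **[H$_b$] (Dynamic)** $b$ is bounded, continuous and $C_b$-Lipschitz in the state.
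* **[H$_g$] (Impulses Form)** The maps $x\mapsto x+g_\xi(x,\xi)$ and $x\mapsto x+g_\eta(x,\eta)$ are $L$-Lipschitz, with $L\ge1$.
* **[H$_f$] (Running Gain)** $f$ is continuous and $C_f$-Lipschitz in the state, and $\sup f-\inf f\le\lambda K$, with $K>0$.
* **[H$_{c,\chi}$] (Impulses Cost)** $c$ and $\chi$ are $C_1$-Lipschitz in the state, and $c,\chi\ge s_0>0$.

We then say that the game *has constants $(K,L)$*. The fee ranges over $I=(-s_0,s_0)$.

These are the assumptions of [5], except that [5] also requires the costs to be subadditive in the action. Our estimates do not need this. Our examples satisfy it at every fee, because their costs are positive and independent of the action.

*Isaacs' condition* means that $\sup_{\theta_1}$ and $\inf_{\theta_2}$ commute on $q\cdot b+f$, for every state and every $q\in\mathbb R^n$.

**Definition 2 (Class $(K,L)$).** Let $K>0$, $L>1$ and $\emptyset\ne E\subset\mathbb R^k$. A function $W:E\times I\to\mathbb R$ is *of class $(K,L)$* if it is non-decreasing in $s$, has oscillation at most $K$, and satisfies, for some $M\ge0$ and $\gamma\in(0,1]$,

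$$
W(x,s)-W(y,s')\le\Big(K-(s'-s)\log_L\frac1{\|x-y\|}\Big)^++M\|x-y\|^\gamma\tag{1}
$$

whenever $s<s'$ and $0<\|x-y\|<1$.

Since $M$ may be enlarged, it is enough to check (1) for small $\|x-y\|$.

### 2.3 Regularity of the Value Functions

Either player may refrain from impulses. Hence

$$
\inf f/\lambda\le V_s^\pm\le\sup f/\lambda.\tag{2}
$$

The next proof couples two plays for only $N$ impulses. The fees collected on these impulses pay for abandoning the coupling.

**Proposition 1.** *Assume (H). Let $V$ be $V^-$ or $V^+$, and put $\gamma_0=\lambda/(\lambda+C_b)$. For all $x,y\in\mathbb R^n$, all $s<s'$ in $I$ and all integers $N\ge1$,*

$$
V_s(x)-V_{s'}(y)\le\big(K-N(s'-s)\big)^++\Big(K+\frac{C_f}\lambda+NC_1\Big)\big(L^N\|x-y\|\big)^{\gamma_0}.\tag{3}
$$

*Proof.* Put $r=\|x-y\|$ and fix $T_0>0$. Given a play, let $T$ be the smaller of $T_0$ and the time of its $N$-th executed impulse, the latter being $\infty$ if there is none. To *cut* a control means to delete its impulses at times strictly greater than $T$.

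**Step 1: Comparison of two plays.** Consider two plays whose controls agree on $[0,T]$. The first starts from $x$, has fee $s$, and has no impulse of player-$\eta$ after $T$. The second starts from $y$, has fee $s'$, and has no impulse of player-$\xi$ after $T$.

On $[0,T]$, Gronwall's lemma and [H$_g$] keep the trajectories within distance $L^Ne^{C_bT_0}r$. After $T$, the first play earns at most $e^{-\lambda T}\sup f/\lambda$, and the second earns at least $e^{-\lambda T}\inf f/\lambda$. So the first payoff exceeds the second by at most

$$
\Big(\frac{C_f}\lambda+NC_1\Big)L^Ne^{C_bT_0}r+Ke^{-\lambda T}-(s'-s)\sum_{t_i\le T}e^{-\lambda t_i},
$$

where the $t_i$ are the times of the executed impulses. Either $T=T_0$, or the sum has $N$ terms, each at least $e^{-\lambda T}$. The excess is therefore at most

$$
\mathcal E=\Big(\frac{C_f}\lambda+NC_1\Big)L^Ne^{C_bT_0}r+Ke^{-\lambda T_0}+\big(K-N(s'-s)\big)^+.
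$$

**Step 2: Strategies.** Let $\beta\in\mathcal B$. For each $\mathbf u$, compute $T$ from the play $(\mathbf u,\beta(\mathbf u))$. Let $\mathbf u'$ and $\beta'(\mathbf u)$ be the cut versions of $\mathbf u$ and $\beta(\mathbf u)$.

Whether an impulse at time $t$ is deleted depends only on the play before $t$, so $\beta'\in\mathcal B$. Moreover, $\mathbf u'$ and $\mathbf u$ agree until slightly after $T$, so $\beta(\mathbf u')=\beta(\mathbf u)$ on $[0,T]$. Step 1 gives

$$
J_s(x;\mathbf u,\beta'(\mathbf u))\le J_{s'}(y;\mathbf u',\beta(\mathbf u'))+\mathcal E.
$$

Taking the supremum over $\mathbf u$ and then the infimum over $\beta$ yields $V_s^-(x)\le V_{s'}^-(y)+\mathcal E$.

For $\alpha\in\mathcal A$, cut the play $(\alpha(\mathbf v),\mathbf v)$ in the same way. Then

$$
J_s(x;\alpha(\mathbf v'),\mathbf v')\le J_{s'}(y;\alpha'(\mathbf v),\mathbf v)+\mathcal E,
$$

which yields $V_s^+(x)\le V_{s'}^+(y)+\mathcal E$.

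**Step 3: Choice of $T_0$.** If $0<L^Nr<1$, choose $T_0$ with $e^{-(\lambda+C_b)T_0}=L^Nr$. This gives (3). If $r=0$, let $T_0\to\infty$. If $L^Nr\ge1$, then (3) follows from (2). ∎

**Theorem 1 (Logarithmic Estimate).** *Assume (H), with constants $(K,L)$. For every $L'>L$, the functions $(x,s)\mapsto V_s^\pm(x)$ are of class $(K,L')$ on $\mathbb R^n\times I$. The constants $M,\gamma$ depend only on $K,L,L',\lambda,C_b,C_f,C_1$.*

*Proof.* The oscillation bound follows from (2). Taking $x=y$ and $N$ large in (3) gives monotonicity in $s$.

For $0<r=\|x-y\|<1$, take $N=\lceil\log_{L'}(1/r)\rceil$ and put $q=\log L/\log L'<1$. Then $L^Nr\le Lr^{1-q}$. Since $N\le1+\log_{L'}(1/r)$, the last term of (3) is at most $Mr^\gamma$, with $\gamma=(1-q)\gamma_0/2$. ∎

**Remark 1.** If $L=1$, as for translations, the choice $N=\lceil r^{-\gamma_0/2}\rceil$ gives $V_s(x)\le V_{s+Kr^{\gamma_0/2}}(y)+Cr^{\gamma_0/2}$ for small $r$. The logarithm is therefore caused by the expanding jumps that [5] allows.

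## 3 Characterization of the Value Functions

Throughout this section, $W:E\times I\to[0,K]$ is of class $(K,L)$, with $E\subset\mathbb R^k$ and with constants $M,\gamma$ in (1). We build a game that realizes $W$.

Player-$\xi$ first steers two coordinates to a claim: "the value is at least $a$ when the fee is $\sigma$". The error in this claim is then loaded into a coordinate $z$, which reduces the running gain. The flow and the impulses both amplify $z$. Player-$\eta$ can either wait or start an exchange of impulses, at a net cost of $2(s-\sigma)$ per round. Waiting accounts for the Hölder term of (1), and the exchange accounts for the logarithmic term.

### 3.1 Construction of the Game

Put $R=6s_0$ and fix any $c_0\in[\frac72s_0,4s_0]$. Choose $\Lambda\ge2$ such that

$$
(1+M)(2/\Lambda)^\gamma+\frac1{\Lambda\log L}\le s_0.\tag{4}
$$

The set of true claims and the error of a claim are

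$$
\Gamma=\{(x,a,\sigma)\in E\times\mathbb R\times I:\ a\le W(x,\sigma)\},\qquad
D=\min\{1,\Lambda\operatorname{dist}(\cdot,\Gamma)\}.
$$

The function $D$ is Lipschitz on $\mathbb R^{k+2}$. It is non-decreasing in $a$, because $\Gamma$ is stable under lowering $a$.

**Time profiles.** Choose $h>0$ with $(K+R)e^{3\lambda h}\le K+7s_0$. Let $\psi\ge0$ be Lipschitz on $\mathbb R$, supported in $[0,h]$, with integral $1$. Let $\phi$ be Lipschitz and non-decreasing, equal to $0$ on $(-\infty,2h]$ and to $1$ on $[3h,\infty)$. Set

$$
\kappa=\int_0^\infty\lambda\phi(t)e^{-\lambda t}dt\ge e^{-3\lambda h},\qquad
\mu(dt)=\frac\lambda\kappa\phi(t)e^{-\lambda t}dt,\qquad
\Phi(t)=\frac\lambda\kappa\int_0^\infty\phi(t+t')e^{-\lambda t'}dt'.
$$

Thus $\mu$ is a probability measure on $[2h,\infty)$, and $\Phi$ is non-negative, bounded, Lipschitz and non-decreasing. The tail $\bar\mu(t)=\mu([t,\infty))$ satisfies

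$$
\bar\mu(t)=\Phi(t)e^{-\lambda t},\qquad \bar\mu(t)\ge\bar\mu(2h+t)\ge e^{-\lambda t}\qquad(t\ge0).\tag{5}
$$

The last inequality uses the monotonicity of $\Phi$ and $\bar\mu(2h)=1$.

**Dynamic.** The state is $(x,a,\sigma,z,p,\zeta)\in\mathbb R^{k+5}$, where $p$ is a switch and $\zeta$ is a clock. We write $\hat a,\hat\sigma,\hat z,\hat p$ for the projections of $a,\sigma,z,p$ onto $[0,K]$, $[-s_0,s_0]$, $[-1,1]$, $[0,1]$, respectively. The continuous controls are

$$
\theta_1=(\theta^a,\theta^\sigma,\theta^z)\in[-K-s_0-1,\,K+s_0+1]^3,\qquad\theta_2\in[-1,1].
$$

Between impulses,

$$
\begin{gathered}
\dot x=0,\qquad\dot p=0,\qquad\dot\zeta=1,\qquad\dot a=\psi(\zeta)\theta^a,\qquad\dot\sigma=\psi(\zeta)\theta^\sigma,\\
\dot z=\psi(\zeta)\theta^z+\psi(\zeta-h)D(x,\hat a,\hat\sigma)\,\theta_2+\frac\lambda\gamma\,\phi(\zeta+h)\,\hat z.
\end{gathered}
$$

Note that $\phi(\zeta+h)$ equals $0$ for $\zeta\le h$ and $1$ for $\zeta\ge2h$.

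**Impulses.** Both cones are $[0,\infty)$, and the jumps and costs do not depend on the action. Coordinates that are not displayed are unchanged:

$$
\begin{aligned}
\text{player-}\xi:&\quad(a,z,p)\mapsto(K,Lz,1),&c&=c_0+2\hat\sigma+\Phi(\zeta)(K-\hat a),\\
\text{player-}\eta:&\quad(z,p)\mapsto(Lz,0),&\chi&=c_0+(K+R)e^{\lambda h}\big(1-\phi(\zeta+h)\big).
\end{aligned}
$$

**Running gain.** With the penalty level $\pi=1-\hat p(1-|\hat z|)\in[0,1]$, let

$$
f=\frac\lambda\kappa\,\phi(\zeta)\big[\hat a-(\hat a+R)\pi\big].
$$

The drift, the running gain and the costs are bounded and Lipschitz, and $c,\chi\ge s_0$. The jumps are affine and $L$-Lipschitz. The bracket in $f$ lies in $[-R,K]$. Hence (H) holds with constants $(K+7s_0,L)$. Isaacs' condition holds because $\theta_1$ and $\theta_2$ enter through separate summands.

**Initial states.** We start from $(x,o)$, where $x\in E$ and

$$
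o=(a_0,\sigma_0,z_0,p_0,\zeta_0)\in O:=[-1,1]^3\times[1,2]\times[-1,0].
$$

In the rest of this section, time is read on the clock, so the game starts at time $\zeta_0$. We write $\tilde J_s=e^{-\lambda\zeta_0}J_s$. This is the payoff with discount factor $e^{-\lambda t}$ in clock time.

### 3.2 Useful Lemmas

Fix $x\in E$, $o\in O$ and two different fees $s,s'\in I$. The game is played with fee $s$. Put

$$
\varepsilon=\min\{s_0/2,\ 2|s-s'|\},\qquad\Delta=\frac{\kappa\varepsilon}{\lambda(K+R)}.
$$

Then, for every $t$,

$$
(K+R)\,\mu([t,t+\Delta])\le\varepsilon e^{-\lambda t}.\tag{6}
$$

The times $2h+j\Delta$, $j\ge0$, are called *grid times*. A *sampled rule* starts with a constant continuous control and takes decisions only at time $h$ and at the grid times. At each such time it decides, from the play strictly before that time, whether to make an impulse and which constant continuous control to use next.

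The first lemma is the usual property of strategies with delay (see [3]).

**Lemma 1.** *If a sampled rule of player-$\xi$ gives $J_s\ge\ell$ against every control, then $V_s^-(x,o)\ge\ell$ and $V_s^+(x,o)\ge\ell$. If a sampled rule of player-$\eta$ gives $J_s\le\ell$ against every control, then both values are at most $\ell$.*

*Proof.* The two statements are symmetric, and we prove the first. The rule is a non-anticipative strategy, so $V_s^+(x,o)\ge\ell$.

Let $\beta\in\mathcal B$, and list the decision times as $t_0<t_1<\cdots$. Let $\mathbf u^0$ be the initial constant control with no impulses. Obtain $\mathbf u^{j+1}$ from $\mathbf u^j$ by implementing, from time $t_j$ on, the decision that the rule takes at $t_j$ on the play $(\mathbf u^j,\beta(\mathbf u^j))$.

The limit control $\mathbf u$ agrees with $\mathbf u^j$ before $t_j$, and so $\beta(\mathbf u)$ agrees with $\beta(\mathbf u^j)$ before $t_j$. Hence $\mathbf u$ is the rule's response to $\beta(\mathbf u)$, and this play has payoff at least $\ell$. Therefore $V_s^-(x,o)\ge\ell$. ∎

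For a given play, the *claim* $(a_*,\sigma_*)$ is the value of $(\hat a,\hat\sigma)$ at time $h$. Let $\tau\in(h,\infty]$ be the time of the first executed impulse of player-$\xi$ after $h$. Put $c_s=c_0+2\sigma_*-s$ and $\chi_s=c_0+s$. Then

$$
c_s\ge\varepsilon,\qquad0<\chi_s\le R-s_0,\qquad\chi_s-c_s=2(s-\sigma_*).\tag{7}
$$

**Lemma 2.** *If one player follows a sampled rule, then*

$$
\tilde J_s=a_*-\int(\hat a+R)\pi\,d\mu+\chi_s\sum_ke^{-\lambda\rho_k}-c_s\sum_{\substack{\tau_m>h\\ \text{executed}}}e^{-\lambda\tau_m}-P_\xi+P_\eta.\tag{8}
$$

*Here $P_\xi,P_\eta\ge0$, and each vanishes if the corresponding player makes no impulse before $2h$.*

*Proof.* The series of the player who follows the rule converges, so the payoff is unambiguous. Let $P_\xi$ be the discounted cost of the impulses of player-$\xi$ executed up to time $h$. Let $P_\eta$ be the discounted sum of the surcharges $\chi-c_0$ paid by player-$\eta$.

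After time $h$ we have $\hat\sigma=\sigma_*$. Also $\hat a=a_*$ on $[h,\tau)$ and $\hat a=K$ from $\tau$ on. Hence

$$
\int\hat a\,d\mu=a_*+(K-a_*)\bar\mu(\tau).\tag{9}
$$

After $h$, the surcharge $\Phi(\zeta)(K-\hat a)$ is paid only at $\tau$. By (5), its discounted amount is $(K-a_*)\bar\mu(\tau)$. This cancels the last term of (9), and (8) follows. ∎

**Lemma 3.** *If $s'<s$, player-$\xi$ has a sampled rule which guarantees $\tilde J_s\ge W(x,s')$.*

*Proof.* Player-$\xi$ uses $\theta_1=(W(x,s')-a_0,\ s'-\sigma_0,\ -z_0)$ and makes no impulse before $2h$.

Suppose that player-$\eta$ makes an impulse at or before time $h$. Then player-$\xi$ never makes one. He receives at least $K+R$ from that impulse and at least $-R$ from the running gain, so $\tilde J_s\ge K$.

Otherwise, player-$\xi$ makes an impulse at a grid time $t$ exactly when $\hat p(t^-)=0$. The claim is $(W(x,s'),s')$, and $z(h)=0$. Since $D=0$ along the play on $[h,2h)$, we have $z=0$ from time $h$ on. Thus $\pi=1-\hat p$ after $h$.

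Let $t\ge2h$ satisfy $\hat p(t)=0$, and let $\rho_k\le t$ be the last impulse time of player-$\eta$. There is no grid time in $(\rho_k,t]$, since player-$\xi$ would have restored $\hat p=1$ at that time. Hence $t\le\rho_k+\Delta$. By (6),

$$
\int(\hat a+R)\pi\,d\mu\le\varepsilon\sum_ke^{-\lambda\rho_k}.
$$

In the sequence of executed impulses, each impulse of player-$\xi$ immediately follows one of player-$\eta$. By (7), the two series in (8) therefore contribute at least $2(s-s')\sum_ke^{-\lambda\rho_k}$. Since $P_\xi=0$ and $\varepsilon\le2(s-s')$, we obtain $\tilde J_s\ge a_*=W(x,s')$. ∎

We now give player-$\eta$ two options. In both, she makes no impulse before $2h$ and uses $\theta_2=0$ before $h$. From time $h$ on, she uses $\theta_2=1$ if $z(h^-)\ge0$, and $\theta_2=-1$ otherwise.

* If she *waits*, she never makes an impulse.
* If she *challenges*, she makes an impulse at a grid time $t$ exactly when $\pi(t^-)<1$.

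The options coincide before $2h$. Choosing between them as a function of the claim is therefore a sampled rule.

**Lemma 4.** *Let $s'>s$. Put $d=D(x,a_*,\sigma_*)$ and $N=\log_L(1/d)\in[0,\infty]$. With the convention $\infty\cdot0=0$,*

$$
\tilde J_s\le a_*-Rd^\gamma\qquad\text{if player-}\eta\text{ waits},\tag{10}
$$

$$
\tilde J_s\le-s_0+\big(a_*-K+N(s'-\sigma_*)^+\big)^+\qquad\text{if she challenges}.\tag{11}
$$

*Proof.* By the choice of $\theta_2$, the function $|z|$ is non-decreasing after $h$. On $[h,2h)$ we have $\hat a\ge a_*$, and hence $D(x,\hat a,\hat\sigma)\ge d$. It follows that $|z(2h^-)|\ge d$. Also $\hat p(2h^-)=1$ and $P_\eta=0$.

**Step 1: Waiting.** If $d=0$, then (10) follows directly from (8). Let $d>0$. After $2h$, the function $|z|$ grows at exponential rate at least $\lambda/\gamma$ until it reaches $1$. Thus $\pi=1$ from time $2h+(\gamma/\lambda)\log(1/d)$ on. By (5), the integral in (8) is at least $Rd^\gamma$, which proves (10).

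**Step 2: The play under a challenge.** If $|z(2h^-)|\ge1$, then $\pi=1$ from time $2h$ on, and player-$\eta$ makes no impulse. In this case (8) gives $\tilde J_s\le-R$, and (11) holds.

Otherwise her impulse times are $2h=\rho_1<\rho_2<\cdots$. Let $m\in\{1,2,\dots,\infty\}$ be their number. Let $\tau_k'\le\infty$ be the time of the first executed impulse of player-$\xi$ after $\rho_k$. For $k<m$ we have $\hat p(\rho_{k+1}^-)=1$, so $\rho_k<\tau_k'<\rho_{k+1}$.

At least $2(k-1)$ impulses are therefore executed in $[2h,\rho_k)$. This gives $1>|z(\rho_k^-)|\ge L^{2(k-1)}d$, and hence

$$
2(m-1)\le N.\tag{12}
$$

Suppose that $\pi(t)<1$ for some $t\ge2h$, and let $\rho_k\le t$ be her last impulse time. Then $\tau_k'\le t$, and $\pi<1$ on $[\tau_k',t]$. There is no grid time in $(\tau_k',t]$, so $t\le\tau_k'+\Delta$. By (6),

$$
\int(\hat a+R)(1-\pi)\,d\mu\le\varepsilon\sum_{k\le m}e^{-\lambda\tau_k'}.\tag{13}
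$$

**Step 3: The payoff under a challenge.** Insert (9) and (13) into (8). Among the payments of player-$\xi$, keep only those at the times $\tau_k'$. We obtain

$$
\tilde J_s\le-R-(K-a_*)\bar\mu(\tau)+\chi_s\sum_{k\le m}e^{-\lambda\rho_k}-(c_s-\varepsilon)\sum_{k\le m}e^{-\lambda\tau_k'}.
$$

Now use $e^{-\lambda\rho_1}\le1$ and $e^{-\lambda\rho_{k+1}}\le e^{-\lambda\tau_k'}$. If $m$ is finite, the term containing $\tau_m'$ is non-positive and can be dropped. By (7), $\chi_s-c_s+\varepsilon\le2(s'-\sigma_*)$, so

$$
\tilde J_s\le-s_0-(K-a_*)\bar\mu(\tau)+2(s'-\sigma_*)^+\sum_{k<m}e^{-\lambda\tau_k'}.
$$

Since $\tau\le\tau_k'$, (5) gives $e^{-\lambda\tau_k'}\le\bar\mu(\tau)$. Together with (12), this yields

$$
\tilde J_s\le-s_0+\bar\mu(\tau)\big(a_*-K+N(s'-\sigma_*)^+\big).
$$

As $0\le\bar\mu(\tau)\le1$, (11) follows. ∎

### 3.3 Characterization

We write $W(x,s^-)$ and $W(x,s^+)$ for the one-sided limits in the fee.

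**Theorem 2 (Realization Theorem).** *Let $\lambda,s_0>0$, let $E\subset\mathbb R^k$, and let $W:E\times I\to[0,K]$ be of class $(K,L)$. There is a game in $\mathbb R^{k+5}$, satisfying Isaacs' condition and (H) with constants $(K+7s_0,L)$, such that*

$$
e^{\lambda\zeta_0}W(x,s^-)\le V_s^\pm(x,o)\le e^{\lambda\zeta_0}W(x,s^+)\qquad(x\in E,\ o\in O,\ s\in I),
$$

*where $\zeta_0$ is the last coordinate of $o$. In particular, if $W(x,\cdot)$ is continuous at $s$, the game has the value $e^{\lambda\zeta_0}W(x,s)$ at $(x,o)$.*

*Proof.* We use the game of Section 3.1. Lemmas 1 and 3 give the lower bound as $s'\uparrow s$.

For the upper bound, fix $s'>s$. We show that, for every claim, one of (10) and (11) gives $\tilde J_s\le W(x,s')$. Lemma 1 then finishes the proof as $s'\downarrow s$.

**Case 1: $d=1$ or $\sigma_*\ge s'$.** Here $N(s'-\sigma_*)^+=0$. Since $a_*\le K$, a challenge gives $\tilde J_s\le-s_0<W(x,s')$.

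**Case 2: $d=0$ and $\sigma_*<s'$.** There are points $(x_j,a_j,\sigma_j)\in\Gamma$ converging to $(x,a_*,\sigma_*)$. For large $j$, the differences $s'-\sigma_j$ are bounded below by a positive number. By (1), or by monotonicity when $x_j=x$,

$$
a_j\le W(x_j,\sigma_j)\le W(x,s')+o(1).
$$

Hence $a_*\le W(x,s')$, and waiting suffices.

**Case 3: $0<d<1$.** Choose $(x',a',\sigma')\in\Gamma$ within distance $r:=2d/\Lambda\le d$ of $(x,a_*,\sigma_*)$. Put $Q=N(s'-\sigma')^+$. Then

$$
W(x',\sigma')-W(x,s')\le(K-Q)^++Mr^\gamma.
$$

If $\sigma'\ge s'$, this follows from the oscillation bound. If $\sigma'<s'$ and $x'=x$, it follows from monotonicity. Otherwise it follows from (1), because $\|x'-x\|\le r\le d$.

Since $a_*\le W(x',\sigma')+r$ and $r\le r^\gamma$, we get

$$
a_*\le W(x,s')+(K-Q)^++(1+M)r^\gamma.\tag{14}
$$

By (4) and the inequality $2d\log(1/d)\le1$,

$$
(1+M)r^\gamma\le Rd^\gamma,\qquad(1+M)r^\gamma+Nr\le s_0.
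$$

If $Q\ge K$, then (14) gives $a_*-Rd^\gamma\le W(x,s')$, and waiting suffices. If $Q<K$, then (14) gives

$$
a_*-K+N(s'-\sigma_*)^+\le a_*-K+Q+Nr\le W(x,s')+s_0.
$$

As $W\ge0$, (11) shows that a challenge suffices. ∎

**Corollary 1 (Characterization).** *Let $W:E\times I\to\mathbb R$ be non-decreasing in $s$, with $E\subset\mathbb R^k$. The following are equivalent.*

*i. $W$ is bounded, and there are $C,M,\gamma>0$ such that $W(x,s)\le W(y,s')+M\|x-y\|^\gamma$ whenever $0<\|x-y\|<1$ and $s'-s\ge C/\log(1/\|x-y\|)$.*

*ii. There are a game satisfying (H) in some $\mathbb R^{k+l}$, a point $o\in\mathbb R^l$ and a choice $V\in\{V^-,V^+\}$ such that $V_s(x,o)=W(x,s)$ whenever $W(x,\cdot)$ is continuous at $s$.*

*iii. Statement ii holds with $l=5$, for $V^-$ and $V^+$ simultaneously, in a game satisfying Isaacs' condition.*

*Proof.* Under i, we may assume $\gamma\le1$, and $W$ is of class $(C+\sup W-\inf W,\ e)$. Apply Theorem 2 to $W-\inf W$, take $\zeta_0=0$, and add $\lambda\inf W$ to $f$. This proves iii, which implies ii.

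Under ii, (2) and monotonicity show that $W$ is bounded. For $s<s'$, choose continuity points $s_j\downarrow s$ of $W(x,\cdot)$ and $s_j'\uparrow s'$ of $W(y,\cdot)$. Then

$$
W(x,s)-W(y,s')\le V_{s_j}(x,o)-V_{s_j'}(y,o).
$$

Apply Theorem 1 and let $j\to\infty$. This gives i with $C=K\log L'$. ∎

**Example 1 (Discontinuity at Every Fee).** On $\mathbb R\times I$, let $W(x,s)=\mathbf 1_{\{s>x\}}$. If $s<s'$ and $W(x,s)>W(y,s')$, then $s'-s\le|x-y|$. Since $r\log(1/r)\le1$, the function $W$ is of class $(2,e)$.

Theorem 2 gives a game in $\mathbb R^6$ in which both $V_s^-$ and $V_s^+$ are discontinuous on $\{s\}\times O$, for every $s\in I$. This game satisfies all the assumptions of [5], so it disproves [5, Theorem 2].

**Remark 2.** The conclusion of Theorem 2 does not depend on $c_0\in[\frac72s_0,4s_0]$. Properties that our examples have for every fee therefore hold on an open set of pairs of fixed costs $(c_0-s,\ c_0+s)$.

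## 4 Optimality of the Logarithmic Modulus

We first draw three consequences from Theorem 1. We then use Theorem 2 to show that none of them can be improved.

**Theorem 3 (Regularity for Almost Every Fee).** *Assume (H) in $\mathbb R^n$, with constants $(K,L)$, and let $V$ be $V^-$ or $V^+$.*

*i. Fix $x\in\mathbb R^n$. At every $s$ where $s\mapsto V_s(x)$ is differentiable, and hence at almost every $s\in I$,*

$$
\limsup_{y\to x}|V_s(y)-V_s(x)|\log\frac1{\|x-y\|}\le K\log L\ \partial_sV_s(x).\tag{15}
$$

*ii. We have*

$$
\limsup_{r\to0}\ \log\frac1r\ \sup_{\|x-y\|\le r}\int_I|V_s(x)-V_s(y)|\,ds\le K^2\log L.\tag{16}
$$

*iii. For almost every $s\in I$, the discontinuity set of $V_s$ has $\sigma$-finite Hausdorff measure for the gauge $r^n\log(1/r)$. In particular, it is Lebesgue null.*

*Proof.* Fix $L'>L$ and put $\delta=\delta(r)=K\log L'/\log(1/r)$. For $\|x-y\|\le r<1$, Theorem 1 gives

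$$
V_{s-\delta}(x)-Mr^\gamma\le V_s(y)\le V_{s+\delta}(x)+Mr^\gamma.\tag{17}
$$

Each inequality holds whenever the fees in it belong to $I$.

**Step 1.** In (17), take $r=\|x-y\|$, subtract $V_s(x)$ and multiply by $\log(1/r)$. Letting $r\to0$ and then $L'\downarrow L$ proves i.

**Step 2.** Let $\overline V_s$ and $\underline V_s$ be the larger and the smaller of $V_s(x)$ and $V_s(y)$. By (17) and monotonicity, $\overline V_s\le\underline V_{s+\delta}+Mr^\gamma$. For small $r$, integrate this over $(-s_0,s_0-\delta)$ and use (2):

$$
\int_I(\overline V_s-\underline V_s)\,ds
\le\int_{s_0-\delta}^{s_0}\overline V_s\,ds-\int_{-s_0}^{-s_0+\delta}\underline V_s\,ds+2s_0Mr^\gamma
\le K\delta+2s_0Mr^\gamma.\tag{18}
$$

Letting $r\to0$ and then $L'\downarrow L$ proves ii.

**Step 3.** Fix a unit cube, a compact interval $I_0\subset I$ and $\varepsilon>0$. Divide the cube into $j^n$ closed cubes of diameter $r_j=\sqrt n/j$, with centers $x_i$. Let $n_j(s)$ count the indices $i$ such that

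$$
V_{s+\delta(r_j)}(x_i)-V_{s-\delta(r_j)}(x_i)\ge\varepsilon/2.
$$

For large $j$, (17) shows that the corresponding cubes cover every point of the unit cube at which $V_s$ has oscillation at least $\varepsilon$.

The integral over $I_0$ of the displayed difference is at most $2K\delta(r_j)$. Hence $\int_{I_0}n_j\,ds\le4K\delta(r_j)j^n/\varepsilon$. By Fatou's lemma,

$$
\liminf_{j\to\infty}\,n_j(s)\,r_j^n\log(1/r_j)<\infty\qquad\text{for almost every }s\in I_0.
$$

For such $s$, the set of those points has finite measure for the stated gauge. Countably many choices of the cube, $I_0$ and $\varepsilon$ prove iii. ∎

**Theorem 4 (Lower Bounds).** *Let $n\ge6$, $\lambda>0$, $K>0$, $L>1$ and $\vartheta\in(0,1)$. For every sufficiently small $s_0>0$, each of the following properties holds in some game in $\mathbb R^n$ that satisfies Isaacs' condition and (H) with constants $(K,L)$.*

*i. On $\mathbb R^{n-5}\times O$ and for every $s\in I$, the game has a uniformly continuous value, with $\partial_sV_s>0$. The left side of (15) is at least $\vartheta/2$ times the right side at every point of this set, and at least $\vartheta$ times the right side at some points.*

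*ii. The left side of (16) is at least $\vartheta K^2\log L$, for both values.*

*iii. For all but countably many $s\in I$, the discontinuity sets of $V_s^-$ and $V_s^+$ have positive measure for the gauge $r^n\log(1/r)$. In particular, they have Hausdorff dimension $n$.*

*Proof.* Put $k=n-5$ and $K_1=\sqrt\vartheta\,K$. Assume that

$$
s_0\le\min\Big\{\frac{K-K_1}7,\ \frac{K_1}4,\ \frac{K_1\log L}{16}\Big\}.
$$

In each step we define a function $W$ of class $(K_1,L)$ with values in $[0,K_1]$. Theorem 2 then supplies a game with constants $(K,L)$.

**Step 1: A lacunary series.** Put $K_0=\vartheta K\log L<K_1\log L$, and define on $\mathbb R$

$$
w(u)=K_0\sum_{i\ge i_0}\frac{\operatorname{dist}(e^{i!}u,\,2\mathbb Z)}{i!},
$$

with $i_0\ge2$ so large that $0\le w\le K_1/2$.

Let $|u-u'|=e^{-t}$, with $j!\le t<(j+1)!$ and $j\to\infty$. The contributions to $t|w(u)-w(u')|/K_0$ are bounded as follows.

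* The terms $i<j$ give at most $2te^{(j-1)!-t}=o(1)$.
* The term $i=j$ gives at most $(t/j!)e^{j!-t}\le1$, and this is $o(1)$ if $t\ge2\,j!$.
* The terms $i>j$ give at most $(1+o(1))\,t/(j+1)!\le1+o(1)$, and this is $o(1)$ if $t\le2\,j!$.

The total is at most $1+o(1)$. Thus $|w(u)-w(u')|\le K_1/\log_L(1/r)$ whenever $|u-u'|\le r$ and $r$ is small.

Define $W(x,s)=s+s_0+w(x_1)$ on $\mathbb R^k\times I$. When $N=\log_L(1/\|x-y\|)$ is large,

$$
W(x,s)-W(y,s')\le\frac{K_1}N-(s'-s)\le\big(K_1-N(s'-s)\big)^+.
$$

So $W$ is of class $(K_1,L)$. On $\mathbb R^k\times O$ the resulting value is $e^{\lambda\zeta_0}W$, and its derivative in $s$ is $e^{\lambda\zeta_0}$.

For every $u$ and $j$, there is $u'$ with $|u-u'|\le e^{-j!}$ at which $\operatorname{dist}(e^{j!}\,\cdot\,,2\mathbb Z)$ differs from its value at $u$ by at least $1/2$. If $u=0$, the difference can be made equal to $1$. The other terms of the series change by $o(1/j!)$ in total. Hence

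$$
\limsup_{u'\to u}|w(u')-w(u)|\log\frac1{|u-u'|}\ge\frac{K_0}2,
$$

and the limit superior is at least $K_0$ when $u=0$. This proves i.

**Step 2: Steep ramps.** Let $E$ consist of the points $3j$ and $3j+L^{-j}$, $j\ge1$, on the first axis of $\mathbb R^k$. With $P$ the projection onto $[0,K_1]$, put

$$
W(3j,s)=P(js),\qquad W(3j+L^{-j},s)=P(js+K_1).
$$

Only points of the same pair are at distance less than $1$. For such a pair, (1) follows from

$$
P(js+K_1)-P(js')\le\big(K_1-j(s'-s)\big)^+,
$$

since the difference in the other order is non-positive. For large $j$, the integral over $I$ of the difference between the two ramps is $K_1^2/j$. Take $\zeta_0=0$ and $r=L^{-j}$ in (16). The left side is then at least $K_1^2\log L=\vartheta K^2\log L$, which proves ii.

**Step 3: Large level sets.** Let $\mathcal C$ be the set of sums $u=\sum_{j\ge1}\omega_j(2^{-j}+4^{-j})$ with $\omega_j\in\{0,1\}$. If two digit sequences first differ at index $j$, their sums are at distance at least $\frac234^{-j}\ge e^{-2j}$. The digits are therefore determined by $u$, and we may define

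$$
w(u)=s_0\sum_{i\ge1}2^{-i}\,(2\omega_{2^i}-1).
$$

For two such points, $|w(u)-w(u')|\le4s_0/j$. Hence $|w(u)-w(u')|\log(1/|u-u'|)\le8s_0$.

On $E=\mathcal C\times\mathbb R^{k-1}$, let $W(x,s)=\frac{K_1}2\mathbf 1_{\{s>w(x_1)\}}$. Suppose that $s<s'$, $0<\|x-y\|<1$ and $W(x,s)>W(y,s')$. Then $w(x_1)<s<s'\le w(y_1)$, so

$$
(s'-s)\log_L\frac1{\|x-y\|}\le\frac{8s_0}{\log L}\le\frac{K_1}2.
$$

Thus $W$ is of class $(K_1,L)$.

Let $s\in I$ be such that $(s+s_0)/(2s_0)$ is not a dyadic rational. The equation $w(u)=s$ fixes the digits $\omega_{2^i}$, and these include infinitely many zeros and infinitely many ones. Let $\mathcal C_s$ be its solution set.

Changing one late digit $\omega_{2^i}$ shows that each point of $\mathcal C_s$ is a limit of points with $w>s$, and also of points with $w<s$. By Theorem 2, both values equal $0$ at the former and $e^{\lambda\zeta_0}K_1/2$ at the latter. They are therefore discontinuous on $\mathcal C_s\times\mathbb R^{k-1}\times O$.

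Let $\nu$ be the probability measure on $\mathcal C_s$ under which the free digits are independent and fair. Fixing the first $j$ digits gives a subset of $\mathcal C$ with $\nu$-mass at most $j2^{-j}$. The convex hulls of these subsets are disjoint and longer than $2^{-j}$, so an interval of length $2^{-j}$ meets at most two of them.

The product of $\nu$ with $(n-1)$-dimensional Lebesgue measure therefore gives mass $O(r^n\log(1/r))$ to any set of small diameter $r$. It gives positive mass to $\mathcal C_s\times\mathbb R^{k-1}\times O$. Summing over any fine cover, as in the mass distribution principle [9], proves iii. ∎

**Remark 3 (Sensitivity to the Dynamic).** The same rate governs errors in the drift. Let two games satisfy (H) with the same constants and differ only in their drifts, with $\|b-\tilde b\|_\infty\le r$. Add a frozen coordinate $x_0$ and use the drift $b+\min\{1,x_0^+/r\}(\tilde b-b)$, which is $(C_b+1)$-Lipschitz. Comparing $x_0=0$ with $x_0=r$ in (18) gives

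$$
\int_I|V_s(x)-\tilde V_s(x)|\,ds=O\big(1/\log(1/r)\big).
$$

Conversely, take $k=1$ in Step 1 of the proof of Theorem 4, and freeze $x$ at $0$ and at $r=e^{-j!}$. This gives two games in $\mathbb R^5$ whose drifts differ by $O(r)$ and whose other data agree. For large $j$ and every fee in $I$, their values on $O$ differ by at least a fixed positive multiple of $1/\log(1/r)$. Accuracy $\varepsilon$ in the value can thus require accuracy $e^{-C/\varepsilon}$ in the drift.

## 5 Conclusion

Under the assumptions of [5], the value functions need not be continuous in the state. They do satisfy a logarithmic inequality which links the state to the fee. Together with boundedness and monotonicity, this inequality describes exactly the sections of these value functions, up to their jumps in the fee. In dimension at least six, the resulting pointwise modulus, integrated modulus and gauge for the discontinuity set are all optimal. Choosing generic costs therefore does not restore Hölder continuity when the impulses are expanding.

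Our construction uses five auxiliary coordinates and Lipschitz data. We have not determined whether the bounds remain optimal in lower dimension, or which functions can be realized with infinitely differentiable data.
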